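# Exact Entropy Conditions for the Supremum of Families of Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X^\epsilon$ be separable processes on a compact metric space $(T,d)$. Suppose that they tend to zero in probability at one point and satisfy $\mathbb E|X^\epsilon_t-X^\epsilon_s|^p\le B_\epsilon\, d(s,t)^q$, with $p>1$, $q>0$ and $B_\epsilon\to0$. We determine when these assumptions force $\sup_t|X_t^\epsilon|\to0$ in probability. If $T$ is homogeneous and doubling, the answer is an integral test on the covering numbers of one auxiliary metric, obtained by weighting the dyadic scales of $d$. For arbitrary compact $T$, it is the finiteness of a majorizing measure functional in which $d^q$ is split among the levels of the chaining. As applications, we compute the worst-case supremum on every finite connected vertex-transitive graph up to constants depending only on $p$. We also find the exact threshold for a family of anisotropic spaces on which majorizing measures are not sharp.

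**Key words:** Chaining, homogeneous space, majorizing measure, metric entropy, suprema of stochastic processes.

## 1 Introduction

Let $(T,d)$ be a compact metric space with at least two points. For a pseudometric $\rho$ on $T$, write $D(T,\rho)$ for the diameter and $N(T,\rho,a)$ for the least number of closed balls of radius $a$ that cover $T$. Fix $p>1$ and $q>0$, and put $p'=p/(p-1)$. We study families $(X_t^\epsilon)_{t\in T}$ of separable real processes such that:

1. $X^\epsilon_{t_0}\to0$ in probability as $\epsilon\to 0$, for some $t_0\in T$;
2. $\mathbb E|X^\epsilon_t-X^\epsilon_s|^p\le B_\epsilon\, d(s,t)^q$ for all $s,t\in T$, where $B_\epsilon\to0$.

Say that $T$ has *property (U)* if every such family satisfies
$$\lim_{\epsilon\to0}\mathbb P\Big(\sup_{t\in T}|X_t^\epsilon|<\delta\Big)=1\qquad\text{for all }\delta>0. \tag{1.1}$$

Li, Pillai and Wolpert (2008) proved (1.1) for centered square-integrable families. Their summability condition forces $N(T,d,a)=O(a^{-q_1})$ for some $q_1<q$.

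Weaker sufficient conditions come from the theory of sample boundedness. We quote them for $q=p$; the case $q<p$ reduces to this on replacing $d$ by $d^{q/p}$. Finiteness of $\int_0^{D(T,d)}N(T,d,a)^{1/p}da$ is enough (Kôno, 1980; Pisier, 1983). So is the existence of a majorizing measure, that is, a probability $\mu$ with
$$\sup_{t\in T}\int_0^{D(T,d)}\mu(B(t,a))^{-1/p}\,da<\infty \tag{1.2}$$
(Talagrand, 1990; Bednorz, 2006a). Bednorz (2010) showed that (1.2) is necessary when some power $d^\theta$ with $\theta>1$ is still a metric, which settles the case $q<p$.

In general there is a gap between Talagrand's necessary and sufficient integral conditions. For compact groups with an invariant metric he found the exact condition in several cases. Bednorz (2006b) found it for concave functions of a norm on a ball of $\mathbb R^n$. These papers treat Orlicz increments, while we consider only powers.

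Our main result, Theorem 1, gives an exact covering number condition on every compact homogeneous doubling space, and in particular on every compact group with a doubling left-invariant metric. It plays the role for moment bounds that the Dudley–Fernique theorem plays for stationary Gaussian processes. The order of growth of $N(T,d,a)$ does not determine the answer, so the test is applied to a reweighted metric. The proof goes through Theorem 2, a less explicit criterion valid on all compact metric spaces.

Section 2 states both theorems and proves sufficiency. Section 3 proves necessity. Section 4 evaluates the criteria on transitive graphs and on anisotropic products.

## 2 Main Results

Let $\mathcal X$ be the class of separable processes with $\mathbb E|X_t-X_s|^p\le d(s,t)^q$, and set
$$\operatorname{osc}X=\sup_{s,t}|X_s-X_t|,\qquad S=S(T)=\sup_{X\in\mathcal X}\mathbb E\operatorname{osc}X .$$
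These processes are continuous in probability, so suprema are increasing limits of maxima over finite sets. Unless we say otherwise, constants in $\lesssim$ and $\asymp$ depend only on $p$.

The space is *homogeneous* if its isometry group $G$, which is compact, acts transitively. We then fix a point $o\in T$ and let $m$ be the invariant probability measure. The space is *doubling* with constant $K$ if every ball is covered by $K$ balls of half the radius.

For a function $f$ and a pseudometric $\sigma$, let
$$\omega(f,a)=\sup_{d(s,t)\le a}|f(s)-f(t)|,\qquad \omega(\sigma,a)=\sup_{d(s,t)\le a}\sigma(s,t),\qquad \omega_n(\cdot)=\omega(\cdot,2^{-n}).$$
Given nonnegative weights $w=(w_n)_{n\ge0}$, put
$$|w|=\sum_n w_n2^{-nq},\qquad \mathcal E_w(\cdot)=\sum_nw_n\,\omega_n(\cdot)^p,$$
$$\rho_w(s,t)=\sup\{|f(s)-f(t)|:\ f\in C(T),\ \mathcal E_w(f)\le1\}.$$
This is a $G$-invariant, lower semicontinuous pseudometric with values in $[0,\infty]$. It is easy to bound from above:
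$$d(s,t)\le2^{-n}\quad\Longrightarrow\quad\rho_w(s,t)\le w_n^{-1/p}. \tag{2.1}$$
Finally, let
$$J(\rho)=\Big(\int_0^{D(T,\rho)}\big(a\,N(T,\rho,a)\big)^{1/(p-1)}\,da\Big)^{1/p'}.$$

**Theorem 1.** *Let $T$ be compact, homogeneous and doubling with constant $K$, scaled so that $D(T,d)\le1$. Then $T$ has property (U) if and only if there are weights $w$ such that*
$$\sum_{n\ge0}w_n2^{-nq}<\infty\qquad\text{and}\qquad\int_0^{D(T,\rho_w)}\big(a\,N(T,\rho_w,a)\big)^{1/(p-1)}da<\infty .$$
*Moreover, with $C=C(p,q)$,*
$$C^{-1}\inf_{|w|\le1}J(\rho_w)\ \le\ S\ \le\ C\,K^{1/p}\inf_{|w|\le1}J(\rho_w). \tag{2.2}$$
*The first inequality, and hence the necessity of the condition, holds without doubling.*

We turn to general spaces. A *splitting* is a finite sequence of pseudometrics $\sigma_0,\sigma_1,\dots$ on $T$ with
$$\sum_k\sigma_k(s,t)^p\le d(s,t)^q\qquad(s,t\in T).$$
Each $\sigma_k$ is then continuous. For a Borel probability $\mu$, let
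$$r_k(t;\sigma,\mu)=\inf\big\{a\ge0:\ \mu\{s:\sigma(s,t)\le a\}\ge2^{-k}\big\}.$$
This radius is 1-Lipschitz in $t$ with respect to $\sigma$. The closed ball of this radius about $t$ has mass at least $2^{-k}$, and the open ball has mass at most $2^{-k}$. Define
$$\Gamma=\sup_\mu\ \sup_{\text{splittings}}\ \sum_k2^{k/p}\int r_k(t;\sigma_k,\mu)\,\mu(dt).$$
If $T$ is homogeneous and $\sigma$ is invariant, then $r_k(\sigma):=r_k(t;\sigma,m)$ does not depend on $t$, and we put
$$\Gamma_G=\sup_{\text{invariant splittings}}\ \sum_k2^{k/p}\,r_k(\sigma_k).$$

**Theorem 2.** *A compact metric space has property (U) if and only if $\Gamma<\infty$, and $S\asymp\Gamma$. If the space is homogeneous, doubling or not, then also $S\asymp\Gamma_G$.*

Let $d_*$ be the largest pseudometric with $d_*^p\le d^q$, and let $\Delta=D(T,d_*)$. Then $\|X_s-X_t\|_p\le\Delta$ for $X\in\mathcal X$. Deterministic processes show that $\Delta\le S$. Taking $\sigma_0=d_*$, with $\mu$ uniform on two points or $\mu=m$, gives $\Delta\le\Gamma$ and $\Delta\le\Gamma_G$.

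**Remark.** Replacing every $\sigma_k$ by $d_*$ in $\Gamma$ gives, up to constants, the averaged majorizing measure bound (see Bednorz, 2012). Theorem 2 says that this bound becomes sharp once the levels have to share the metric.

The theorem of Li, Pillai and Wolpert follows. A covering argument gives
$$\mu\{t:r_k(t;d_*,\mu)>a\}\le\min\big(1,\,2^{-k}N(T,d_*,a/2)\big).$$
Hence $\Gamma\lesssim\int_0^\Delta N(T,d_*,a/2)^{1/p}da$, which is finite under their hypothesis. They also allow moments of order at most one. That case follows by applying the case $p=2$ to $\min(|X_t^\epsilon-X^\epsilon_{t_0}|,1)$.

We first reduce property (U) to the finiteness of $S$ by a standard change of density.

**Lemma 1.** *Every $X\in\mathcal X$ satisfies $\|\operatorname{osc}X\|_p\le S$. Thus, under assumption 2,*
$$\mathbb P\Big(\sup_t|X_t^\epsilon|\ge\delta\Big)\le\mathbb P\big(|X_{t_0}^\epsilon|\ge\delta/2\big)+(2S/\delta)^pB_\epsilon. \tag{2.3}$$
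*If $S=\infty$, there is a centered family satisfying assumptions 1 and 2 with $\sup_t|X^\epsilon_t|=1$ almost surely. Hence (U) is equivalent to $S<\infty$.*

*Proof.* For finite $F\subset T$, let $Z=\max_{s,t\in F}|X_s-X_t|$, and suppose $z=\|Z\|_p>0$. Under the probability $(Z/z)^pd\mathbb P$, the process $Y_t=z(X_t-X_{t_0})/Z$ belongs to $\mathcal X$, and its oscillation on $F$ equals $z$ almost surely. Thus $z\le S$. Monotone convergence gives the first claim, and Markov's inequality gives (2.3).

If $S=\infty$, we can arrange $z\ge2/\epsilon$. Take $X_t^\epsilon=\xi\min(\epsilon|Y_t|,1)$, with $\xi$ an independent random sign, and $B_\epsilon=\epsilon^p$. ∎

The next lemma uses a greedy rule familiar from facility location (Mettu and Plaxton, 2003). For a finite Borel partition $\mathcal A$, let
$$\pi_{\mathcal A}=\sum_{A\in\mathcal A,\ \mu(A)>0}\frac{\mu|_A\otimes\mu|_A}{\mu(A)}.$$
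Both marginals of $\pi_{\mathcal A}$ equal $\mu$.

**Lemma 2.** *Let $\sigma$ be a continuous pseudometric, $k\ge0$ and $\eta>0$. There is a finite Borel partition $\mathcal A$ of $T$, with cells of mass at least $2^{-k}$, such that*
$$\iint\sigma\,d\pi_{\mathcal A}\le6\int r_k(t;\sigma,\mu)\,\mu(dt)+6\eta.$$

*Proof.* Put $r=r_k(\cdot\,;\sigma,\mu)+\eta$. Choose $c_1,c_2,\dots$ successively, with $c_j$ minimizing $r$ on the compact set
$$\{t:\sigma(t,c_i)\ge3r(t)\text{ for all }i<j\},$$
as long as this set is nonempty. The numbers $r(c_j)$ are nondecreasing, so $\sigma(c_i,c_j)\ge3\max(r(c_i),r(c_j))$ for $i\ne j$. The closed balls with centers $c_j$ and radii $r(c_j)$ are therefore disjoint. Each has mass at least $2^{-k}$, so the procedure stops. At that time every $t$ lies within $3r(t)$ of a center.

Assign each point to a nearest center, breaking ties by index. The cell of $c_j$ contains its ball. Two points $s,t$ in one cell satisfy $\sigma(s,t)\le3r(s)+3r(t)$. Now integrate. ∎

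*Proof of the upper bounds in Theorem 2.* We chain from the location of the maximum, using balls of prescribed mass, as in Bednorz (2006a, 2012). Distances depending on the level of the chain are also a known device; close relatives of those below appear in Bednorz (2016). The point here is that Hardy's inequality makes them a splitting.

Let $X\in\mathcal X$ with $X_{t_0}=0$, and let $\tau$ be a point where $X$ attains its maximum over a finite set $F$. Replace $X_t$ by $\mathbb E[X_t\mid\tau]$. This preserves the increment bound and the value of $\mathbb EX_\tau$, and the process now has finitely many paths, all continuous. In the homogeneous case, further replace $(X_t,\tau)$ by $(X_{g^{-1}t},g\tau)$, where $g$ is an independent Haar element of $G$. In either case the possible paths are equicontinuous, and $\|X_t\|_p\le\Delta$ for all $t$. Let $\mu$ be the law of $\tau$. In the homogeneous case $\mu=m$, and the law of $X$ is $G$-invariant.

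For a random variable $Y$, let $Y^*$ be the decreasing rearrangement of $|Y|$, and let $Y^{**}(x)=x^{-1}\int_0^xY^*$. Then
$$\|Y\|_{(k)}:=Y^{**}(2^{-k-1})=\sup\{\mathbb E[|Y|Z]:\ 0\le Z\le2^{k+1},\ \mathbb EZ\le1\}$$
is a norm. Since $Y^{**}$ is nonincreasing, Hardy's inequality gives
$$\sum_{k\ge0}2^{-k}\|Y\|_{(k)}^p\le4\int_0^1Y^{**}(x)^pdx\le(4p')^p\,\mathbb E|Y|^p .$$
Hence every finite initial segment of
$$\sigma_k(s,t)=(4p')^{-1}2^{-k/p}\|X_s-X_t\|_{(k)},\qquad k\ge0,$$
is a splitting. It is invariant in the homogeneous case.

Fix $\eta>0$. Take a finite Borel partition on whose cells every path oscillates by at most $\eta$. Choose $M\ge1$ so that its cells of positive mass have mass at least $2^{-M}$, and call this partition $\mathcal A_M$. For $k<M$, obtain $\mathcal A_k$ from Lemma 2, applied to $\sigma_k$ with $\eta4^{-k}$ in place of $\eta$. Note that $\mathcal A_0=\{T\}$.

Put $\tau_{M+1}=\tau$. For $k=M,\dots,0$, use fresh randomness to draw $\tau_k$ from $\mu$ conditioned on the cell of $\mathcal A_k$ containing $\tau_{k+1}$. Every $\tau_k$ has law $\mu$.

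Let $k<M$. Given $X$, the point $\tau_{k+1}$ has $\mu$-density
$$Z(s)=\mathbb P(\tau_{k+2}\in A\mid X)/\mu(A),\qquad s\in A\in\mathcal A_{k+1}.$$
Thus $0\le Z(s)\le2^{k+1}$ and $\mathbb EZ(s)=1$ for $\mu$-almost every $s$. It follows that
$$\begin{aligned}
\mathbb E|X_{\tau_{k+1}}-X_{\tau_k}|&=\iint\mathbb E\big[Z(s)|X_s-X_t|\big]\,\pi_{\mathcal A_k}(ds,dt)\\
&\le24p'\,2^{k/p}\Big(\int r_k(t;\sigma_k,\mu)\,\mu(dt)+\eta4^{-k}\Big).
\end{aligned}$$
Also $|X_\tau-X_{\tau_M}|\le\eta$. Since $\tau_0$ is independent of $X$, we have $\mathbb EX_{\tau_0}\le\Delta$. Summing and letting $\eta\to0$ gives $\mathbb EX_\tau\le\Delta+24p'\Gamma$.

Apply the same argument to $-X$ and let $F$ increase. This yields $S\le50p'\Gamma$, and $S\le50p'\Gamma_G$ in the homogeneous case. ∎

For the rest of this section $T$ is homogeneous. For an invariant lower semicontinuous pseudometric $\rho$, put
$$V_\rho(a)=m\{t:\rho(o,t)\le a\},\qquad I(\rho)=\big\|(2^{k/p}r_k(\rho))_{k\ge0}\big\|_{\ell^{p'}} .$$

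**Lemma 3.** $\displaystyle I(\rho)^{p'}\asymp\int_0^{r_0(\rho)}\big(a/V_\rho(a)\big)^{1/(p-1)}da\asymp J(\rho)^{p'}.$

*Proof.* We have $r_k(\rho)>a$ exactly when $V_\rho(a)<2^{-k}$. Therefore
$$I(\rho)^{p'}=p'\int_0^{r_0(\rho)} a^{1/(p-1)}\sum_{k:\,V_\rho(a)<2^{-k}}2^{k/(p-1)}\,da,$$
which gives the first relation. Covering and packing give
$$1/V_\rho(a)\le N(T,\rho,a)\le1/V_\rho(a/2).$$
Two balls of full measure intersect, so $r_0(\rho)\le D(T,\rho)\le2r_0(\rho)$. The second relation follows. ∎

Let $\Sigma$ be the cone of continuous invariant pseudometrics. For $f\in C(T)$, the pseudometric
$$\sigma_f(s,t)=\max_{g\in G}|f(gs)-f(gt)|$$
lies in $\Sigma$, and $\omega_n(\sigma_f)=\omega_n(f)$. Conversely, $f=\sigma(s,\cdot)$ satisfies $\omega_n(f)\le\omega_n(\sigma)$. Hence
$$\rho_w=\sup\{\sigma\in\Sigma:\ \mathcal E_w(\sigma)\le1\}. \tag{2.4}$$

*Proof of the upper bound in Theorem 1.* Let $\sigma\in\Sigma$ and $d(s,t)\le a$. Average the inequality
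$$\sigma(s,t)^p\le2^{p-1}\big(\sigma(s,u)^p+\sigma(t,u)^p\big)$$
over $u\in B(s,a)\subset B(s,2a)\cap B(t,2a)$, where these are $d$-balls. By invariance,
$$\omega(\sigma,a)^p\le\frac{2^p}{V_d(a)}\int_{B(o,2a)}\sigma(o,u)^p\,m(du).$$
Consequently, every invariant splitting satisfies
$$\sum_k\omega(\sigma_k,a)^p\le2^p(2a)^q\,\frac{V_d(2a)}{V_d(a)}. \tag{2.5}$$

Under doubling the last ratio is at most $K$. Put $\lambda_k=\mathcal E_w(\sigma_k)^{1/p}$, so that $\sum_k\lambda_k^p\le2^{p+q}K|w|$. We may assume $J(\rho_w)<\infty$, and then (2.4) gives $\sigma_k\le\lambda_k\rho_w$. By Hölder's inequality,
$$\sum_k2^{k/p}r_k(\sigma_k)\le(2^{p+q}K|w|)^{1/p}\,I(\rho_w).$$
Now use $S\lesssim\Gamma_G$ and Lemma 3. ∎

## 3 Optimality of the Conditions

Since $\Gamma_G\le\Gamma$, the following argument completes the proof of Theorem 2.

*Proof that $\Gamma\lesssim S$.* Fix $\mu$ and a splitting, and write $r_k(t)=r_k(t;\sigma_k,\mu)$. The term $k=0$ of the sum defining $\Gamma$ is at most $\Delta\le S$. Let $U$ have law $\mu$, and set
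$$Y_k(t)=\big(r_k(U)/2-\sigma_k(U,t)\big)_+,\qquad X_t=\sum_{k\ge1}2^{k/p}Y_k(t).$$
If $Y_k(t)>0$, then $2\sigma_k(U,t)<r_k(U)\le r_k(t)+\sigma_k(U,t)$, so $\sigma_k(U,t)<r_k(t)$. Thus $\mathbb P(Y_k(t)>0)\le2^{-k}$.

Fix $s,t$, and classify outcomes by the largest $l$ with $Y_l(s)+Y_l(t)>0$. We have $|Y_k(s)-Y_k(t)|\le\sigma_k(s,t)$. Young's convolution inequality therefore gives
$$\mathbb E|X_s-X_t|^p\le\sum_l2^{1-l}\Big(\sum_{k\le l}2^{k/p}\sigma_k(s,t)\Big)^p\le\frac{2\,d(s,t)^q}{(1-2^{-1/p})^p}.$$
On the other hand, $Y_k(U)=r_k(U)/2$, while $\int Y_k\,d\mu\le2^{-k}r_k(U)/2$. Hence
$$\mathbb E\operatorname{osc}X\ge\mathbb E\Big[X_U-\int X_t\,\mu(dt)\Big]\ge\frac14\sum_{k\ge1}2^{k/p}\int r_k\,d\mu .\qquad∎$$

It remains to pass from a supremum over splittings to a single metric. We first find the weights by separation, as in the Pietsch domination theorem and Theorem 2.3 of Talagrand (1990). This controls each pseudometric in (2.4) individually. The main step is then to control their supremum.

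*Proof of the lower bound in Theorem 1.* Let $T$ be homogeneous with $D(T,d)\le1$. We may assume $\Gamma_G<\infty$. Fix $H>\Gamma_G$. For $\sigma\in\Sigma$, define
$$\bar r_k(\sigma)=\inf\Big\{\int\sigma(o,t)\phi(t)\,m(dt):\ 0\le\phi\le2^k,\ \int\phi\,dm=1\Big\}.$$
This functional is concave, positively homogeneous and continuous in the uniform norm, and
$$\tfrac12r_{k+1}(\sigma)\le\bar r_k(\sigma)\le r_k(\sigma).$$
Put $R_k(w)=\sup\{\bar r_k(\sigma):\sigma\in\Sigma,\ \mathcal E_w(\sigma)\le1\}$.

*Step 1: weights for finitely many levels.* Fix $M$. Call $(\sigma_0,\dots,\sigma_M)\in\Sigma^{M+1}$ *large* if $\sum_k2^{k/p}\bar r_k(\sigma_k)\ge H$. We claim that, for some $n_M$, no large sequence satisfies
$$2^{(n+1)q}\sum_k\omega_n(\sigma_k)^p\le1\qquad\text{for all }n\le n_M. \tag{3.1}$$

Otherwise there are large sequences satisfying (3.1) with $n_M\to\infty$. They are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, some large sequence satisfies the inequality for every $n$. If $2^{-n-1}<d(s,t)\le2^{-n}$, it follows that $\sum_k\sigma_k(s,t)^p\le d(s,t)^q$. So this sequence is an invariant splitting, contradicting $H>\Gamma_G$.

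Consider the vectors $(x_n)_{n\le n_M}$ that dominate the left sides of (3.1) for some large sequence. They form a convex set, because $\bar r_k$ is concave and $\omega_n(\cdot)^p$ is convex. This set is disjoint from $(-\infty,1]^{n_M+1}$. Hence there is a probability vector $\nu$ with $\sum_n\nu_nx_n\ge1$ on it.

Put $w^M_n=2^{(n+1)q}\nu_n$ for $n\le n_M$, and $w_n^M=0$ otherwise. Then $|w^M|=2^q$. By homogeneity,
$$\sum_{k\le M}2^{k/p}\bar r_k(\sigma_k)\le H\Big(\sum_{k\le M}\mathcal E_{w^M}(\sigma_k)\Big)^{1/p}$$
for all $\sigma_k\in\Sigma$. Scaling each $\sigma_k$ separately and using the duality of $\ell^p$ and $\ell^{p'}$, we obtain
$$\big\|(2^{k/p}R_k(w^M))_{k\le M}\big\|_{p'}\le H .$$

*Step 2: weights for all levels.* Along a subsequence, $2^{k/p}R_k(w^M)\to b_k$ for each $k$, where $\|b\|_{p'}\le H$. Choose $0=k_1<k_2<\cdots$ with $\|(b_k)_{k\ge k_i}\|_{p'}\le4^{1-i}H$. Then choose $M_i\ge k_{i+1}$ in the subsequence such that
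$$\big\|(2^{k/p}R_k(w^{M_i}))_{k_i\le k<k_{i+1}}\big\|_{p'}\le2\cdot4^{1-i}H .$$
Let $w=\sum_{i\ge1}2^{-i}w^{M_i}$ and $R_k=R_k(w)$. Then $|w|=2^q$ and $R_k\le2^{i/p}R_k(w^{M_i})$ for each $i$. Therefore
$$\big\|(2^{k/p}R_k)_{k\ge0}\big\|_{p'}\le8H. \tag{3.2}$$

*Step 3: a single metric.* Let $\rho$ be the maximum of finitely many, say $L$, members of $\mathcal B=\{\sigma\in\Sigma:\mathcal E_w(\sigma)\le1\}$. We shall bound $I(\rho)$ independently of $L$.

Every $\sigma\in\Sigma$ satisfies $\sigma\le2\bar r_0(\sigma)$, so $r_0(\rho)\le2R_0$. Also $\mathcal E_w(\rho)\le L$, so $r_{k+1}(\rho)\le2L^{1/p}R_k$. In particular, $I(\rho)<\infty$. Put $l=\lceil5p\rceil$. We claim that
$$r_k(\rho)\le16\,r_{k+l}(\rho)+16(2^l+1)^{1/p}R_{k-1}\qquad(k\ge1). \tag{3.3}$$

Write $a=r_k(\rho)$; we may assume $a>16r_{k+l}(\rho)$. In the ball $A=\{t:\rho(o,t)\le a/2\}$, take a maximal set of points $t_i$ at mutual $\rho$-distances greater than $a/8$. The closed balls of radius $a/16$ about these points are disjoint, and each has measure at least $2^{-k-l}$. They lie in $\{t:\rho(o,t)<a\}$, whose measure is at most $2^{-k}$. So there are at most $2^l$ points $t_i$.

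For each $t_i$, select one of the $L$ pseudometrics that agrees with $\rho$ at $(o,t_i)$. Let $\sigma$ be the maximum of those selected. Then
$$\sigma\le\rho,\qquad\mathcal E_w(\sigma)\le2^l,\qquad\sigma(o,t)\ge\rho(o,t)-a/4\quad(t\in A).$$
Define
$$f(t)=\big(a/8-\sigma(o,t)\big)_+\,\mathbf 1_A(t).$$
This function vanishes whenever $\rho(o,t)\ge3a/8$. If $\rho(s,t)\le a/8$, then either both points lie in $A$ or $f$ vanishes at both. In either case $|f(s)-f(t)|\le\sigma(s,t)$. In particular, $f$ is continuous.

To estimate $\mathcal E_w(f)$, let $W_n=w_0+\dots+w_n$. Since $\omega_n$ is nonincreasing in $n$, each member of $\mathcal B$ satisfies $W_n\omega_n(\cdot)^p\le1$. So does their maximum $\rho$. If $W_n\ge(8/a)^p$, then $\omega_n(\rho)\le a/8$, and hence $\omega_n(f)\le\omega_n(\sigma)$. The remaining indices form an initial segment of total weight at most $(8/a)^p$, and for them we use $\omega_n(f)\le a/8$. Thus
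$$\mathcal E_w(\sigma_f)=\mathcal E_w(f)\le2^l+1.$$

Outside a set of measure at most $2^{-k}$, we have $\sigma_f(o,t)\ge|f(o)-f(t)|=a/8$. Therefore
$$a/16\le\bar r_{k-1}(\sigma_f)\le(2^l+1)^{1/p}R_{k-1},$$
which proves (3.3).

Multiply (3.3) by $2^{k/p}$ and take $\ell^{p'}$ norms. Since $16\cdot2^{-l/p}\le\frac12$, (3.2) gives $I(\rho)\le\frac12I(\rho)+C(p)H$. Hence $I(\rho)\lesssim H$.

The set $\mathcal B$ is separable in the uniform norm, so by (2.4) $\rho_w$ is an increasing limit of such maxima $\rho$. Their closed balls decrease to those of $\rho_w$, so $r_k(\rho)\uparrow r_k(\rho_w)$. Monotone convergence and Lemma 3 give $J(\rho_w)\lesssim H$.

Finally, replacing $w$ by $2^{-q}w$ makes $|w|=1$ and multiplies $J(\rho_w)$ by $2^{q/p}$. Let $H\downarrow\Gamma_G$ and use $\Gamma_G\lesssim S$. This proves (2.2), and Lemma 1 completes the proof of Theorem 1. ∎

**Remark.** Li, Pillai and Wolpert conjectured that their theorem fails when $q=1$. Take the circle of length one and any $w$ with $|w|\le1$. The test functions $d(s,\cdot)^{1/p}$ show that $\rho_w\ge d^{1/p}$. Thus $N(T,\rho_w,a)\ge a^{-p}/2$ and $J(\rho_w)=\infty$. Wrapping $[0,1]$ around the circle transfers the counterexample to the interval, for every $p>1$. This conclusion can also be read from Talagrand's (1990) results on the line, together with Lemma 1.

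## 4 Applications: Transitive Graphs and Anisotropic Fields

Throughout this section $q=p$. On a transitive graph the supremum over splittings can be evaluated with no doubling assumption.

**Proposition 1.** *Let $T$ be a finite connected vertex-transitive graph with its graph distance and diameter $D\ge1$. Let $v(j)$ be the number of vertices in a ball of radius $j$. Then*
$$S(T)\asymp\Big(\sum_{j=1}^{D}\Big(\frac{j\,|T|}{v(j-1)}\Big)^{1/(p-1)}\Big)^{1/p'},$$
*with constants depending only on $p$. If $X^\epsilon$ is indexed by such a graph $T_\epsilon$, then assumptions 1 and 2 force (1.1) if and only if $B_\epsilon S(T_\epsilon)^p\to0$.*

*Proof.* By Lemma 3, the right side is comparable to $I(d)$. The splittings $\sigma_k=\lambda_kd$ with $\sum\lambda_k^p\le1$ give $\Gamma_G\ge I(d)$.

For the converse, let $h=2^{j_0}$, where $j_0\ge0$ is the least integer with $V_d(2h)\le4^pV_d(h)$. Given an invariant splitting, put $\lambda_k=\omega(\sigma_k,h)/h$. By (2.5), $\sum\lambda_k^p\le16^p$. Cutting geodesics into pieces of length at most $h$ gives $\sigma_k\le\lambda_k(d+h)$. So $r_k(\sigma_k)\le2\lambda_kr_k(d)$ whenever $r_k(d)\ge h$. By Hölder's inequality, these levels contribute at most $32I(d)$.

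For the other levels we use $\sigma_k\le d$. The choice of $h$ gives $V_d(2^i)\ge4^{pi}/|T|$ for $0\le i\le j_0$. Their contribution is therefore at most
$$\sum_k2^{k/p}\min(r_k(d),h)\lesssim\int_0^hV_d(a)^{-1/p}da\le|T|^{1/p}\Big(1+\sum_{0\le i<j_0}2^{-i}\Big)\lesssim I(d).$$
Theorem 2 gives the formula.

In the last assertion, sufficiency follows from (2.3). For necessity, the proof of Lemma 1 provides $Y\in\mathcal X$ on $T_\epsilon$ with $Y_{t_0}=0$ and $\operatorname{osc}Y\ge S(T_\epsilon)/2$ almost surely. Take $X^\epsilon=B_\epsilon^{1/p}Y$. ∎

Related estimates for the $p$-resistance of transitive graphs are due to Benjamini and Kozma (2002) and to Tessera and Tointon (2020). The formula in Proposition 1 involves only the growth function, and its constants do not depend on the degree.

The next example shows the role of the weights. Let $T_1$ and $T_2$ be compact homogeneous spaces of diameter at most one. Assume that $(T_1,d_1)$ is geodesic and that $d_2^\theta$ is a metric on $T_2$ for some $\theta>1$. Assume also that, for some $1\le\kappa<p$ and $b\in\mathbb R$,
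$$V_{d_1}(a)\asymp a^\kappa,\qquad V_{d_2}(a)\asymp a^{p-\kappa}\log^b(e/a)\qquad(0<a\le1).$$
From here on, constants may depend on the spaces. For instance, $T_1$ may be a sphere of dimension $\kappa$, and $T_2$ may be $\{0,1\}^{\mathbb N}$ with a suitable invariant ultrametric.

**Proposition 2.** *Under these assumptions, $T=T_1\times T_2$ with the metric $d=\max(d_1,d_2)$ has property (U) if and only if $b>p-\kappa/p$.*

*Proof.* The space is homogeneous and doubling. Suppose first that $b>p-\kappa/p$, and choose $0<\eta<\min(1,\,b-p+\kappa/p)$. Set $w_0=1$ and
$$w_n=2^{np}\big(n^{-1-\eta}+n^{-\eta}\,\mathbf 1\{n\text{ is a power of }2\}\big),\qquad n\ge1 .$$
Then $|w|<\infty$ and $D(T,\rho_w)\le1$. Put $a_n=2^{-n}n^{(1+\eta)/p}$.

By (2.1), a move of length at most $2^{-n}$ in $T_2$ has $\rho_w$-length at most $a_n$. Let $n'\in[n,2n)$ be a power of $2$. A move of length at most $2^{-n}n^{1/p}$ in $T_1$ can be cut into at most $2\cdot2^{n'-n}n^{1/p}$ steps of length at most $2^{-n'}$. By (2.1), its $\rho_w$-length is at most $4a_n$.

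Hence $V_{\rho_w}(5a_n)\gtrsim2^{-np}n^{b+\kappa/p}$ for large $n$. Since $a_n/a_{n+1}\to2$, Lemma 3 shows that $J(\rho_w)$ is finite provided
$$\sum_nn^{(1+\eta-b-\kappa/p)/(p-1)}<\infty .$$
This holds by the choice of $\eta$, so Theorem 1 applies.

Now let $b\le p-\kappa/p$. For $n\ge2$, put
$$\lambda_n=\big(n(\log n)^{p^2/\kappa}\big)^{-1/p},\qquad\sigma^{(n)}=\max\Big(\lambda_nd_1,\ \min\big(2^{n(\theta-1)}d_2^\theta,\,2^{-n}\big)\Big).$$
These are invariant pseudometrics. We have $\sum\lambda_n^p<\infty$, and summing two geometric series in the second coordinate gives $\sum_n(\sigma^{(n)})^p\lesssim d^p$.

For a suitable $C$, the open $\sigma^{(n)}$-ball of radius $2^{-n}$ has measure at most $v_n=C\lambda_n^{-\kappa}2^{-np}n^b$. Let $k(n)=\lfloor\log_2(1/v_n)\rfloor-1$. These integers are positive and distinct for large $n$, because $v_{n+1}/v_n\to2^{-p}<\frac12$. Also $r_{k(n)}(\sigma^{(n)})\ge2^{-n}$. Placing a fixed multiple of $\sigma^{(n)}$ at level $k(n)$ for large $n$, we find
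$$\Gamma_G\gtrsim\sum_n2^{-n}v_n^{-1/p}\asymp\sum_n\frac{n^{-\kappa/p^2-b/p}}{\log n}=\infty .$$
By Theorem 2, property (U) fails. ∎

In this example $N(T,d,a)\asymp a^{-p}\log^{-b}(e/a)$, whatever the value of $\kappa$, so the hypothesis of Li, Pillai and Wolpert fails for every $b$. Averaging a measure over $G$ and using Jensen's inequality shows that a majorizing measure exists exactly when $b>p$. Thus, for $p-\kappa/p<b\le p$, property (U) holds although no majorizing measure exists.

For $p=3$ and $b=5/2$, property (U) holds when $\kappa=2$ and fails when $\kappa=1$, although the two spaces have covering numbers of the same order. On cubes, related anisotropic effects are known in the embedding theory of function spaces; see Kolyada (1986).

**Remark.** Doubling entered Theorem 1 only through the ratio in (2.5). We do not know whether its sufficiency part holds on every compact homogeneous space. Theorem 2 gives an exact criterion in that generality, but in terms of a sequence of pseudometrics rather than one.
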